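\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{defin}{\sc {Definition}}[section]
\newtheorem{definition}[defin]{\sc {Definition}}
\newtheorem{theorem}[defin]{\sc {Theorem}}
\newtheorem{lemma}[defin]{\sc {Lemma}}
\newtheorem{proposition}[defin]{\sc {Proposition}}
\newtheorem{example}[defin]{\sc {Example}}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1:} }{\ \rule{0.5em}{0.5em}\bigskip}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{{\bf E}}

\begin{document}
\title{Grim Trigger Cooperation with Private Discount Factors: A Classification of Stage Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maor and Solan showed that the repeated Prisoner's Dilemma with privately known discount factors has a largest equilibrium in conditional grim trigger strategies, and described it by a common belief condition. For which other games is this true? We answer this question for finite stage games with any number of players, assuming that the cooperative action is never a one-shot best reply for a player who is sure that someone else will not cooperate. We give necessary and sufficient conditions for a conditional grim trigger equilibrium, and show that a largest one exists in every belief space if and only if the payoffs satisfy two explicit conditions. When these fail, no condition on belief hierarchies characterizes the states at which such equilibria can yield cooperation. We also identify the strictly wider class of games that have a largest such equilibrium in every finite belief space. With rational data it can then be computed in polynomial time, whereas for each fixed game outside this class it is NP-complete to decide whether grim trigger cooperation is possible at a given state.
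\end{abstract}

\section{Introduction}

A threat of future punishment disciplines only those who care about the future. When patience is private information, a player who considers cooperating must therefore assess how patient the others are, how patient they think he is, and so on.

Maor and Solan (2015) solved this problem for the two-player Prisoner's Dilemma. They considered \emph{conditional grim trigger} strategies, in which each type of each player either follows the grim trigger or always defects. They characterized the equilibria of this form and proved that one of them is the largest. In it the players cooperate exactly when their patience is a \emph{common $f$-belief}, a form of common belief in which the required probability depends on the player's own discount factor.

They also pointed out two limits of their analysis. With more than two actions their construction of the largest equilibrium may break down, and with more than two players their equilibrium conditions are sufficient but not necessary. In the present paper we treat both cases, and determine how far their theorem extends.

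To see what is at stake, consider the three-player Prisoner's Dilemma in Figure 1. Cooperating gives 3 to each of the other players. It costs $c>0$ when exactly one other player cooperates, and 1 otherwise.

\[
\begin{array}{r||c|c|c|}
\hbox{Number of other cooperators} & 0 & 1 & 2\\
\hline\hline
\hbox{Defect} & 0 & 3 & 6\\
\hline
\hbox{Cooperate} & -1 & 3-c & 5\\
\hline
\end{array}
\]
\centerline{Figure 1: A player's payoff in a three-player Prisoner's Dilemma.}
\bigskip

Under complete information the parameter $c$ plays no role, since the grim trigger is an equilibrium if and only if all discount factors are at least $\frac16$. Under incomplete information it is decisive. If $c=1$, cooperation is characterized by common $f$-belief. If $c<1$, there is still a largest conditional grim trigger equilibrium, but no choice of $f$ describes it. If $c>1$, there need not be a largest one, and (for rational $c$) it is NP-complete to decide whether some such equilibrium yields cooperation at a given state.

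Our setting is a finite stage game with $n\ge2$ players, an equilibrium $\sigma$ that serves as the punishment, and a pure non-equilibrium profile $\tau$ that everyone prefers to $\sigma$. We assume that, when each of the others plays his part of $\sigma$ or of $\tau$, the action $\tau_i$ is not a one-shot best reply for a player who is sure that not all of them play $\tau$. For two players this is the assumption made by Maor and Solan.

We first give necessary and sufficient conditions for a conditional grim trigger equilibrium (Theorem \ref{th char}). Our main result (Theorem \ref{th main}) is that a largest such equilibrium exists in every belief space if and only if the game is \emph{regular}, which means two things:
\begin{itemize}
\item whatever a player believes about who cooperates, $\sigma_i$ or $\tau_i$ is a one-shot best reply;
\item as long as one of the others does not cooperate, the cost of cooperating does not rise when more of them do.
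\end{itemize}
In a regular game the largest equilibrium is obtained by iterating a belief operator. In any other game no condition on belief hierarchies can replace this construction. Common $f$-belief is the correct condition exactly in those regular games in which the cost just mentioned is constant (Proposition \ref{prop f}).

For finite belief spaces the boundary lies elsewhere. We describe a strictly wider class of \emph{semiregular} games, and prove that these are exactly the games with a largest conditional grim trigger equilibrium in every finite belief space (Theorem \ref{th finite}). With rational data, this equilibrium can be computed in polynomial time, while in every game that is not semiregular it is NP-complete to decide whether cooperation is possible at a given state. If $\sigma$ is a strict equilibrium, the two classes coincide, and non-existence and hardness occur even under a common prior.

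Finally, we let the players mix and use any action at any time, requiring only that a departure from $\tau$ be followed by $\sigma$ forever. For $n$-player Prisoner's Dilemmas regularity is still the dividing line (Theorem \ref{th pd}). For a class of games with strategic complementarities, some of which are not regular, the added freedom restores a largest cooperation event (Theorem \ref{th ordered}). We do not study equilibria in which cooperation starts or resumes after a departure from $\tau$.

The closest works are Maor and Solan (2015) and Maor (2010), which contains the sufficient conditions for more than two players. Other work on unequal patience includes Lehrer and Pauzner (1999), where the discount factors are known, and Parilina and Tampieri (2018), who study a Prisoner's Dilemma in which they are private. Belief operators go back to Monderer and Samet (1989). Our operator is a version of the generalized belief operators of Morris, Shin, and Yildiz (2016) and Oyama and Takahashi (2020). The downward iteration that we use in regular games and in Theorem \ref{th ordered} is the standard one for supermodular games; see Milgrom and Roberts (1990) and, for general type spaces, Van Zandt (2010). Our main contribution lies in the converse statements and in the classification for finite belief spaces.

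On the computational side, Conitzer and Sandholm (2008) proved that deciding the existence of a pure Bayesian equilibrium is NP-hard when the game is part of the input. Here the stage game is fixed, and only the beliefs and discount factors vary. Our dichotomy is in the tradition of Schaefer (1978); Papadimitriou and Peng (2023) prove one for public goods games on networks. The idea that closure under unions makes a deletion algorithm work comes from Jeavons and Cooper (1995).

Section \ref{sec model} sets up the model, and Section \ref{sec char} gives the equilibrium conditions. Section \ref{sec belief} contains the main theorem, and Section \ref{sec finite} deals with finite belief spaces. Section \ref{sec ex} works out examples, and Section \ref{sec gen} treats the wider class of strategies.

\section{The Model}
\label{sec model}

The set of players is $N=\{1,\dots,n\}$, with $n\ge2$. In the stage game, player $i$ has a finite action set $A_i$ and a payoff function $u_i$, extended multilinearly. We fix a possibly mixed Nash equilibrium $\sigma$ and a pure profile $\tau$, and normalize $u_i(\sigma)=0$. By ``the game'' we mean the stage game together with $\sigma$ and $\tau$.

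Write $N_i=N\setminus\{i\}$. From the viewpoint of player $i$, a \emph{coalition} is a set $S\subseteq N_i$, and it is \emph{proper} if $S\ne N_i$. Let $u_i(a,S)$ be his payoff from the action $a$ when the members of $S$ play according to $\tau$ and the remaining players according to $\sigma$. A \emph{conjecture} is a probability distribution $q$ over coalitions. The set of conjectures is $\Delta_i$, and $\delta_S$ is the point mass at $S$. Set $u_i(a,q)=\sum_Sq(S)u_i(a,S)$. A \emph{best reply} to $q$ is a mixed action that maximizes $u_i(\cdot,q)$. We assume throughout:
\begin{enumerate}
\item[(A1)] $u_i(\tau)>0$ for every $i$, and $\tau$ is not a Nash equilibrium.\footnote{If it were, the players could cooperate at all states.}
\item[(A2)] For every $i$, $\tau_i$ is not a best reply to any $q\in\Delta_i$ with $q(N_i)=0$.
\end{enumerate}
For $n=2$, (A2) says that $\tau_i$ is not a best reply to $\sigma_j$. For every $n$ it implies that $\tau_i$ is not in the support of $\sigma_i$.

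A \emph{belief space} consists of a measurable space $(\Omega,\Sigma)$ and, for each player $i$, a sub-$\sigma$-algebra $\Sigma_i$, a discount factor\footnote{We exclude the value $0$, at which play after the first stage is unconstrained.} $\lambda_i:\Omega\to(0,1)$, and a belief $P_i(\cdot\mid\omega)$ at each state. The functions $\lambda_i$ and $P_i(E\mid\cdot)$, $E\in\Sigma$, are $\Sigma_i$-measurable, and $P_i(E\mid\omega)=1$ whenever $\omega\in E\in\Sigma_i$. In a finite belief space all sets are measurable, and the \emph{types} of player $i$ are the atoms of $\Sigma_i$.

The stage game is repeated infinitely often, and actions are observed. A \emph{course of action} assigns a mixed action to each history, and a \emph{strategy} of player $i$ assigns a course of action to each state in a $\Sigma_i$-measurable way. A strategy profile is a \emph{Bayesian equilibrium} if, at every $\omega$, the course of action of each player $i$ maximizes $\E_i(\sum_{t\ge1}\lambda_i(\omega)^{t-1}u_{i,t}\mid\omega)$, where $u_{i,t}$ is his payoff at stage $t$.

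The course of action $GT_i^*$ plays $\tau_i$ as long as no profile other than $\tau$ has occurred, and $\sigma_i$ afterwards. The course of action $\sigma_i^*$ always plays $\sigma_i$. The following definition extends that of Maor and Solan.

\begin{definition}
Let $K=(K_i)_{i\in N}$, with $K_i\in\Sigma_i$. We call $K$ a \emph{profile of cooperation events}, or a \emph{cooperation profile}, if it is a Bayesian equilibrium for each player $i$ to follow $GT_i^*$ on $K_i$ and $\sigma_i^*$ off $K_i$. A state is a \emph{cooperation state} if it lies in $\bigcap_iK_i$ for some cooperation profile $K$.
\end{definition}

Profiles are ordered by coordinatewise inclusion. The \emph{largest} cooperation profile, if there is one, contains all the others.

\section{Characterization of the Cooperation Events}
\label{sec char}

Set
\[
R_i=u_i(\tau),\qquad T_i=\max_{a\ne\tau_i}u_i(a,N_i),\qquad V_i(\lambda)=\max\left\{\frac{R_i}{1-\lambda},T_i\right\}.
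\]
Call $\lambda$ \emph{patient} for player $i$ if $R_i/(1-\lambda)\ge T_i$, and \emph{impatient} otherwise. For a conjecture $q$ define
\[
w_i(\lambda,q)=u_i(\tau_i,q)+\lambda V_i(\lambda)\,q(N_i),\qquad b_i(q)=\max_{a\ne\tau_i}u_i(a,q).
\]
These will be the highest payoffs that player $i$ can obtain by opening with $\tau_i$ and with some other action, respectively. Note that $b_i(q)\ge u_i(\sigma_i,q)$. Let
\begin{eqnarray*}
F_i(\lambda)&=&\left\{\begin{array}{ll}\{q\in\Delta_i: w_i(\lambda,q)\ge b_i(q)\}&\hbox{if $\lambda$ is patient,}\\ \emptyset&\hbox{otherwise,}\end{array}\right.\\
G_i(\lambda)&=&\{q\in\Delta_i: u_i(\sigma_i,q)\ge\max\{w_i(\lambda,q),b_i(q)\}\}.
\end{eqnarray*}
Given $K$, let $S_i(K,\omega')=\{j\ne i:\omega'\in K_j\}$. The conjecture of player $i$ at $\omega$, denoted $q_i(K\mid\omega)$, is the law of $S_i(K,\cdot)$ under $P_i(\cdot\mid\omega)$.

\begin{theorem}
\label{th char}
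A profile $K$, with $K_i\in\Sigma_i$, is a cooperation profile if and only if, for every player $i$,
\begin{enumerate}
\item[(a)] $q_i(K\mid\omega)\in F_i(\lambda_i(\omega))$ for every $\omega\in K_i$; and
\item[(b)] $q_i(K\mid\omega)\in G_i(\lambda_i(\omega))$ for every $\omega\notin K_i$.
\end{enumerate}
\end{theorem}

The proof, which adapts the two-player argument, is in Appendix \ref{app char}. For $n=2$ a conjecture is a single probability and the two sets are intervals. They correspond to the thresholds $f_i$ and $g_i$ of Maor and Solan. We will need the following properties of these sets. Interiors are taken in $\Delta_i$.

\begin{lemma}
\label{lem basic}
\begin{enumerate}
\item $F_i(\lambda)$ and $G_i(\lambda)$ are closed and convex. Every $q\in F_i(\lambda)$ has $q(N_i)>0$, and $\sigma_i$ is a best reply to every $q\in G_i(\lambda)$.
\item If $\sigma_i$ is a best reply to $q$, then $(1-\ep)\delta_\emptyset+\ep q\in G_i(\lambda)$ for all small $\ep$. In particular, $\delta_\emptyset\in G_i(\lambda)$.
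\item If $\lambda$ is patient, then $\delta_{N_i}\in F_i(\lambda)$. If $R_i/(1-\lambda)>T_i$, then $\delta_{N_i}$ is interior to $F_i(\lambda)$ and is not in $G_i(\lambda)$.
\item If neither $\sigma_i$ nor $\tau_i$ is a best reply to $q$, then $q\notin F_i(\lambda)\cup G_i(\lambda)$ for all small $\lambda$.
\item If $q\in F_i(\lambda)$ and $\lambda'>\lambda$, then $q$ is interior to $F_i(\lambda')$. Each of the relations $q\notin F_i(\lambda)$ and $q\notin G_i(\lambda)$ survives small changes of $\lambda$.
\item Let $Z$ be a family of coalitions such that $\sigma_i$ or $\tau_i$ is a best reply to each conjecture supported on $Z$. Then each such conjecture lies in $F_i(\lambda)\cup G_i(\lambda)$, for every $\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both sets are defined by weak linear inequalities in $q$. The rest of part 1 follows from (A2) and from $w_i(\lambda,q)\ge u_i(\tau_i,q)$. In part 2, $\sigma_i$ is a best reply to every mixture of $\delta_\emptyset$ and $q$, and $u_i(\sigma_i,\emptyset)>w_i(\lambda,\delta_\emptyset)$. Part 3 holds because $b_i(\delta_{N_i})=T_i$ and, for patient $\lambda$, $w_i(\lambda,\delta_{N_i})=R_i/(1-\lambda)$. Parts 4 and 5 follow from part 1, since $\lambda V_i(\lambda)$ is continuous, strictly increasing, and tends to $0$ with $\lambda$, and since the impatient discount factors form an open set.

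For part 6, let $q$ be supported on $Z$. By assumption the larger of $w_i(\lambda,q)$ and $u_i(\sigma_i,q)$ is at least $b_i(q)$, which settles the case of patient $\lambda$. If $\lambda$ is impatient, then
\[
R_i<w_i(\lambda,\delta_{N_i})=R_i+\lambda T_i<T_i.
\]
Together with (A2), this shows that $\tau_i$ is not a best reply to any $\delta_S$, and that $w_i(\lambda,\delta_S)<b_i(\delta_S)$ for all $S$. Hence, for $S\in Z$, $\sigma_i$ is a best reply to $\delta_S$ and $\delta_S\in G_i(\lambda)$. By convexity, $q\in G_i(\lambda)$.
\end{proof}

\section{Belief Operators}
\label{sec belief}

The \emph{belief operator} of player $i$ maps a profile $K$ to the event
\[
B_i(K)=\{\omega: q_i(K\mid\omega)\in F_i(\lambda_i(\omega))\}\in\Sigma_i.
\]
We iterate it by setting
\[
K_i^0=\Omega,\qquad K_i^{k+1}=K_i^k\cap B_i(K^k),\qquad K_i^\infty=\bigcap_{k\ge0}K_i^k.
\]
Thus $K_i^1$ is the event that player $i$ is patient, $K_i^2$ adds a requirement on his belief about who else is patient, and so on.

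Let $\kappa_i(S)=u_i(\sigma_i,S)-u_i(\tau_i,S)$ be the one-shot cost of cooperating with the coalition $S$.

\begin{definition}
The game is \emph{regular} if, for every player $i$,
\begin{enumerate}
\item[(R1)] $\sigma_i$ or $\tau_i$ is a best reply to each $q\in\Delta_i$; and
\item[(R2)] $\kappa_i(S)\ge\kappa_i(S')$ whenever $S\subseteq S'\subsetneq N_i$.
\end{enumerate}
\end{definition}

Say that $q'$ \emph{dominates} $q$ if there are random coalitions $X\subseteq X'$ with laws $q$ and $q'$. A set of conjectures is \emph{increasing} if it contains every conjecture that dominates one of its members. If $K\subseteq K'$, then $q_i(K'\mid\omega)$ dominates $q_i(K\mid\omega)$. From now on, $\bar\lambda$ is a fixed rational discount factor with $R_i/(1-\bar\lambda)>T_i$ for all $i$.

\begin{lemma}
\label{lem incr}
Assume (R1). Then $\kappa_i(S)>0$ for every proper $S$. For patient $\lambda$, the number $d_i(\lambda)=R_i/(1-\lambda)-u_i(\sigma_i,N_i)$ is nonnegative, and $q\in F_i(\lambda)$ if and only if
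\begin{equation}
\label{eq F}
q(N_i)\,d_i(\lambda)\ \ge\ \sum_{S\ne N_i}q(S)\,\kappa_i(S).
\end{equation}
Moreover, all the sets $F_i(\lambda)$ are increasing if and only if (R2) holds.
\end{lemma}

\begin{proof}
The first claim follows from (A2) and (R1), and $d_i(\lambda)\ge0$ because $u_i(\sigma_i,N_i)\le T_i$. Inequality (\ref{eq F}) says that $w_i(\lambda,q)\ge u_i(\sigma_i,q)$, which by (R1) is equivalent to $w_i(\lambda,q)\ge b_i(q)$. Under (R2), the function that equals $-\kappa_i(S)$ on proper coalitions and $d_i(\lambda)$ on $N_i$ is nondecreasing, so $F_i(\lambda)$ is increasing.

If (R2) fails, there are $i$, $S$, and $j\in N_i\setminus S$ such that $S\cup\{j\}$ is proper and $\kappa_i(S)<\kappa_i(S\cup\{j\})$. Since $d_i(\bar\lambda)>0$, some $p\in(0,1)$ satisfies
\[
(1-p)\kappa_i(S)<p\,d_i(\bar\lambda)<(1-p)\kappa_i(S\cup\{j\}).
\]
By (\ref{eq F}) and Lemma \ref{lem basic}(6),
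\begin{equation}
\label{eq not}
\begin{array}{rcl}
p\delta_{N_i}+(1-p)\delta_S&\in& F_i(\bar\lambda)\setminus G_i(\bar\lambda),\\
p\delta_{N_i}+(1-p)\delta_{S\cup\{j\}}&\in& G_i(\bar\lambda)\setminus F_i(\bar\lambda).
\end{array}
\end{equation}
Hence $F_i(\bar\lambda)$ is not increasing.
\end{proof}

\subsection{Regular Games and the Largest Cooperation Events}
\label{sec sites}

\begin{theorem}
\label{th main}
For a game satisfying (A1) and (A2), the following are equivalent.
\begin{enumerate}
\item[(i)] The game is regular.
\item[(ii)] In every belief space, $K^\infty$ is the largest cooperation profile.
\item[(iii)] In every belief space there is a cooperation profile $K$ such that $\bigcap_iK_i$ contains all the cooperation states.
\item[(iv)] In every finite belief space, a state $\omega$ is a cooperation state whenever $\lambda_i(\omega)$ is patient and $P_i(\{\omega\}\mid\omega)=1$ for all $i$.
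\end{enumerate}
\end{theorem}

A state as in (iv) forms a belief space on its own, and in that space it is a cooperation state. Thus, if the game is not regular, two states with the same hierarchies of beliefs on the discount factors may differ in whether they are cooperation states. No condition on these hierarchies can then characterize the cooperation states.

All our counterexamples are built from the following components. Take a set $W$ of \emph{sites}, let $\Omega=W^n$, and let $\Sigma_i$ be generated by the $i$-th coordinate. Each player thus has one type at each site. The \emph{home state} of a site $x$ is $\hat x=(x,\dots,x)$, and a type at $x$ is \emph{settled} if it is certain of $\hat x$. At most one type at each site is not settled; we call it the \emph{observer} of the site.

There is always a \emph{null site} $o$. Its types are all settled, and share a rational discount factor that is impatient for some player; such a discount factor exists by (A1). All other settled types have the discount factor $\bar\lambda$. A site other than $o$ that has no observer is \emph{free}. To specify the space it remains to give the discount factor of each observer, and his belief about the sites of the other players.

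Given $K$, a type of player $i$ \emph{cooperates} if it is contained in $K_i$. A site is \emph{on} if all its types cooperate, and \emph{off} if none does. Theorem \ref{th char} and Lemma \ref{lem basic}(1)--(3) give two facts, which we use without further mention.
\begin{itemize}
\item In a cooperation profile, if a settled type cooperates, then its site is on. Consequently $o$ is off, and every free site is on or off.
\item If every site is on or off, and $o$ is off, then all settled types satisfy the conditions of Theorem \ref{th char}.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{th main}]
Assume (i). By Lemma \ref{lem incr}, each $B_i$ is monotone. A cooperation profile $K$ satisfies $K_i\subseteq B_i(K)$, so by induction $K\subseteq K^k$ for all $k$, and therefore $K\subseteq K^\infty$.

We check that $K^\infty$ is a cooperation profile. For each $\omega'$, the coalition $S_i(K^k,\omega')$ equals $S_i(K^\infty,\omega')$ for all large $k$. By bounded convergence, $q_i(K^k\mid\omega)\to q_i(K^\infty\mid\omega)$. Since $F_i(\lambda)$ is closed, condition (a) holds. If $\omega\notin K_i^\infty$, then $\omega\notin B_i(K^k)$ for some $k$, and by monotonicity $\omega\notin B_i(K^\infty)$. Condition (b) now follows from (R1) and Lemma \ref{lem basic}(6). This proves (ii).

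Clearly (ii) implies (iii). It also implies (iv), because a state as in (iv) lies in every $K_i^k$, by induction and Lemma \ref{lem basic}(3). It remains to show that (iii) and (iv) both fail when the game is not regular.

\emph{Case 1: (R1) fails.} By Lemma \ref{lem basic}(4) there are $i$, $\lambda$, and $q\notin F_i(\lambda)\cup G_i(\lambda)$. Take the null site, a free site $z$, and a site $v$ whose observer is player $i$ with discount factor $\lambda$. He believes that a coalition is drawn according to $q$, that its members are at $z$, and that the remaining players are at $o$. If $z$ is on, his conjecture is $q$, and he satisfies neither (a) nor (b). Hence $\hat z$ is not a cooperation state, and (iv) fails.

Now replace $z$ by a continuum $[0,1]$ of free sites, with the Borel $\sigma$-algebra. Let the observer believe that $z$ is drawn uniformly from $[0,1]$, independently of the coalition. If a single free site is on and all other sites are off, his conjecture is $\delta_\emptyset$, and we have a cooperation profile. So every $\hat z$ is a cooperation state. If all the free sites are on, his conjecture is again $q$, which is impossible. Hence (iii) fails.

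\emph{Case 2: (R1) holds and (R2) fails.} Take $i,S,j,p$ as in (\ref{eq not}), and four sites $o,z,v,v'$, with $z$ free. The observer of $v$ is player $i$, with discount factor $\bar\lambda$. With probability $p$ he believes that all the others are at $z$. With probability $1-p$ he believes that the members of $S$ are at $z$, player $j$ is at $v'$, and the rest are at $o$. When $z$ is on, (\ref{eq not}) shows that he meets the conditions of Theorem \ref{th char} precisely when he does the opposite of player $j$'s type at $v'$.

Let $v'$ be free. We get one cooperation profile by turning on $z$ and $v$ only, and another by turning on $z$ and $v'$ only. In no cooperation profile are all three on, so (iii) fails.

Alternatively, let the observer of $v'$ be player $j$, with discount factor $\bar\lambda$, who is certain that player $i$ is at $v$ and the rest are at $z$. If $z$ is on, Lemma \ref{lem basic}(1) and (3) force him to do the same as the observer of $v$, who must do the opposite of him. So $z$ is never on, and (iv) fails.
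\end{proof}

\subsection{Common $f$-Belief}

Given functions $f_i:(0,1)\to\mathbb{R}$, call an event $E$ \emph{$f$-evident} if $P_i(E\mid\omega)\ge f_i(\lambda_i(\omega))$ for all $\omega\in E$ and all $i$. When $f_i>1$ at impatient discount factors, the largest $f$-evident event is the event that the players' patience is a common $f$-belief, in the sense of Maor and Solan. The next result says when their characterization holds unchanged.

\begin{proposition}
\label{prop f}
There are functions $(f_i)$ such that in every belief space the cooperation states form the largest $f$-evident event, if and only if the game is regular and each $\kappa_i$ is constant on the proper coalitions. In that case one may take
\[
f_i(\lambda)=\frac{\kappa_i(\emptyset)}{\kappa_i(\emptyset)+d_i(\lambda)}
\]
for patient $\lambda$, and any value above $1$ for impatient $\lambda$.
\end{proposition}

\begin{proof}
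Under the stated condition, (\ref{eq F}) gives $F_i(\lambda)=\{q:q(N_i)\ge f_i(\lambda)\}$. The set of cooperation states is $E=\bigcap_jK_j^\infty$. For $\omega\in E$,
\[
P_i(E\mid\omega)=P_i\Big(\bigcap_{j\ne i}K_j^\infty\,\Big|\,\omega\Big)\ge f_i(\lambda_i(\omega)),
\]
so $E$ is $f$-evident. By induction on $k$, every $f$-evident event is contained in $\bigcap_jK_j^k$, and hence in $E$.

Conversely, suppose that suitable functions exist. One-state spaces show that $f_i(\lambda)\le1$ for patient $\lambda$. The singleton in Theorem \ref{th main}(iv) is therefore $f$-evident, so (iv) holds and the game is regular.

Suppose that $\kappa_i(S)<\kappa_i(\emptyset)$ for some proper $S$, and choose $p$ with $(1-p)\kappa_i(S)<p\,d_i(\bar\lambda)<(1-p)\kappa_i(\emptyset)$. Take sites $o,z,v,v'$, with $z$ free. The observers of $v$ and $v'$ are both player $i$, with discount factor $\bar\lambda$, and each assigns probability $p$ to all the others being at $z$. With the remaining probability, the observer of $v$ places $S$ at $z$ and the rest at $o$, while the observer of $v'$ places all the others at $o$. By (\ref{eq F}), the set of cooperation states is $\{z,v\}^n$. Since it is $f$-evident, $f_i(\bar\lambda)\le p$. But then the larger event $\{z,v,v'\}^n$ is $f$-evident too, a contradiction.
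\end{proof}

\section{Finite Belief Spaces}
\label{sec finite}

In Case 1 above we used a continuum of states to refute (iii). As we now show, this cannot always be avoided.

Let $Z_i$ be the family of coalitions that have positive probability under some conjecture to which $\sigma_i$ is a best reply. Then $\emptyset\in Z_i$, and every conjecture in $G_i(\lambda)$ is supported on $Z_i$.

\begin{definition}
The game is \emph{semiregular} if, for every player $i$,
\begin{enumerate}
\item[(S1)] $\sigma_i$ or $\tau_i$ is a best reply to each conjecture supported on $Z_i$;
\item[(S2)] $Z_i$ is closed under unions;
\item[(S3)] if $N_i\in Z_i$, then $\{i\}\in Z_k$ for every $k\ne i$; and
\item[(S4)] $F_i(\lambda)$ is increasing for every $\lambda$.
\end{enumerate}
\end{definition}

These conditions involve the stage game only. If (R1) holds, or if $\sigma$ is a strict equilibrium, then $\sigma_i$ is a best reply to every conjecture near $\delta_\emptyset$, so $Z_i$ contains all coalitions. Conditions (S2) and (S3) then hold, and (S1) is (R1). By Lemma \ref{lem incr}, regular games are semiregular, and the two notions coincide when $\sigma$ is strict.

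Call the game \emph{rational} if its payoffs and the probabilities in $\sigma$ are rational numbers. For a fixed game, the problem {\sc Cooperation} is the following: given a finite belief space with rational beliefs and discount factors, and a state in it, decide whether that state is a cooperation state.

\begin{theorem}
\label{th finite}
Fix a game satisfying (A1) and (A2).
\begin{enumerate}
\item If the game is semiregular, every finite belief space has a largest cooperation profile. With rational data it can be computed in polynomial time.
\item If the game is not semiregular, there is a finite belief space in which no cooperation profile yields cooperation at all the cooperation states. If in addition the game is rational, {\sc Cooperation} is NP-complete.
\item If $\sigma$ is a strict equilibrium, part 2 remains true when the beliefs are required to come from a common prior with full support.
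\end{enumerate}
\end{theorem}

Parts 2 and 3 are proved in Appendix \ref{app hard}.

\bigskip

\begin{proof}[Proof of part 1]
Start with $K_i=\Omega$ for all $i$, and apply the following rules as long as one of them applies.
\begin{description}
\item[Rule 1.] If $\omega\in K_i$ and $q_i(K\mid\omega)\notin F_i(\lambda_i(\omega))$, delete from $K_i$ the type of player $i$ at $\omega$.
\item[Rule 2.] Suppose that $\omega\notin K_i$, that $P_i(\{\omega'\}\mid\omega)>0$, and that $S=S_i(K,\omega')$ is not in $Z_i$. Let $S^\circ$ be the union of the members of $Z_i$ that are contained in $S$. For each $j\in S\setminus S^\circ$, delete from $K_j$ the type of player $j$ at $\omega'$.
\end{description}
By (S2) we have $S^\circ\in Z_i$, so $S^\circ\ne S$. Each step therefore deletes a type, and the procedure takes polynomial time.

Every cooperation profile $K'$ stays contained in $K$. For Rule 1 this follows from (S4). In Rule 2 we have $\omega\notin K_i'$, so $S_i(K',\omega')\in Z_i$ by condition (b). This coalition is contained in $S$, and hence in $S^\circ$.

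It remains to show that the final $K$ is a cooperation profile. Condition (a) holds because Rule 1 does not apply. Let $\omega\notin K_i$, $q=q_i(K\mid\omega)$, and $\lambda=\lambda_i(\omega)$. Since Rule 2 does not apply, $q$ is supported on $Z_i$. By (S1) and Lemma \ref{lem basic}(6), it suffices to prove that $q\notin F_i(\lambda)$.

If $N_i\notin Z_i$, then $q(N_i)=0$ and we are done. If $N_i\in Z_i$, then by (S3) Rule 2 never deletes a type of player $i$. His type at $\omega$ was therefore deleted by Rule 1. Its conjecture at that moment dominates $q$ and lies outside $F_i(\lambda)$, so $q\notin F_i(\lambda)$ by (S4).
\end{proof}

\section{Examples}
\label{sec ex}

The first example extends the game in Figure 1. It shows that, for three or more players, the linear public goods game lies on the boundary of the class of regular games.

\begin{example}
Each player has the actions $\sigma_i=D$ and $\tau_i=C$, and
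\[
u_i(D,S)=3|S|,\qquad u_i(C,S)=3|S|-c_{|S|},
\]
where $c_0,\dots,c_{n-1}>0$ and $c_{n-1}<3(n-1)$. Condition (R1) holds because $D$ is dominant, so the game is regular if and only if $c_0\ge c_1\ge\dots\ge c_{n-2}$. If all the costs equal $1$, Proposition \ref{prop f} applies with
\[
f_i(\lambda)=\frac{1-\lambda}{(3n-4)\lambda}.
\]
For $n=2$ this is the function found by Maor and Solan. For $n\ge3$, raising $c_1$ by any positive rational amount makes {\sc Cooperation} NP-complete, even under a common prior.
\end{example}

The second example completes the analysis of two-player games.

\begin{example}
Let $n=2$. Conditions (R2) and (S2) hold trivially, and (S4) holds because a nonempty $F_i(\lambda)$ is an interval that contains $\delta_{N_i}$. Hence the game is regular if and only if, for each $i$ and each $p\in[0,1]$, $\sigma_i$ or $\tau_i$ is a best reply to $p\tau_j+(1-p)\sigma_j$. It is semiregular but not regular if and only if $Z_1=Z_2=\{\emptyset\}$; that is, for both players, $\sigma_i$ is a best reply to this mixture only when $p=0$.

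Maor and Solan (2015, Section 6.1) enlarge the Prisoner's Dilemma in which $D$ earns $1$ against $D$ and $4$ against $C$. Their third action earns $0$ against $D$ and $a>4$ against $C$, and they give belief spaces in which their construction fails. Here $(D,D)$ is strict and (R1) fails. So no other construction can succeed: a largest cooperation profile need not exist, and for rational payoffs {\sc Cooperation} is NP-complete, even under a common prior. For $a\le4$ the game is regular.
\end{example}

The last example separates the two classes.

\begin{example}
Two players have the actions Heads, Tails, and $C$. On the first two actions the game is Matching Pennies with payoffs $\pm1$, and $\sigma$ is its mixed equilibrium. The action $\tau_i=C$ earns $3$ against $C$ and $-1$ otherwise. Against $C$, Heads earns $4$ and Tails earns $2$. Heads is strictly better than Tails whenever $C$ has positive probability, so $Z_1=Z_2=\{\emptyset\}$. A largest cooperation profile thus exists in every finite belief space, but not in every belief space.
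\end{example}

\section{Generalizations and Additional Results}
\label{sec gen}

A \emph{reversion strategy} of player $i$ plays $\sigma_i$ after every history in which a profile other than $\tau$ has occurred, and is otherwise arbitrary. It may mix, open with any action, or cooperate for a while and then stop. A \emph{reversion equilibrium} is a Bayesian equilibrium that consists of such strategies.

\subsection{Games with Complementarities}

Let $\hat u_i$ coincide with $u_i$, except that $\hat u_i(\tau)=\max\{R_i,T_i\}$. Call the game \emph{ordered} if each $A_i$ can be linearly ordered, with $\tau_i$ on top, so that for every $i$:
\begin{enumerate}
\item[(O1)] $\hat u_i(a_i',a_{-i})-\hat u_i(a_i,a_{-i})$ is nondecreasing in $a_{-i}$ whenever $a_i'>a_i$;
\item[(O2)] $\hat u_i$ attains its maximum at $\tau$; and
\item[(O3)] if $T_i>R_i$, then $\tau_i$ is strictly dominated in the stage game.
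\end{enumerate}
These conditions hold if $u_i$ itself has increasing differences and is nondecreasing in $a_{-i}$. An ordered game need not be semiregular. An example is the symmetric two-player game with actions $0<1<2$, $\sigma=(0,0)$, and $\tau=(2,2)$, in which the row player's payoff matrix has the rows $(0,3,6)$, $(-2,2,7)$, and $(-4,0,6)$.

Define $v_i(\lambda,a)=u_i(a)+\lambda V_i(\lambda)\mathbf{1}_{\{a=\tau\}}$. Let $A_i(\lambda)=A_i$ for patient $\lambda$, and $A_i(\lambda)=A_i\setminus\{\tau_i\}$ otherwise. Set $\alpha_i^0\equiv\tau_i$, and let $\alpha_i^{k+1}(\omega)$ be the largest maximizer over $A_i(\lambda_i(\omega))$ of
\[
a_i\mapsto\E_i\left(v_i(\lambda_i(\omega),a_i,\alpha^k_{-i})\mid\omega\right).
\]

\begin{theorem}
\label{th ordered}
In an ordered game, on every belief space, $\alpha^k$ decreases pointwise to a limit $\alpha$. It is a reversion equilibrium for each player $i$ to follow $GT_i^*$ where $\alpha_i=\tau_i$, and elsewhere to play $\alpha_i$ once and then $\sigma_i$ forever. Outside the event $\{\alpha=\tau\}$, no reversion equilibrium plays $\tau$ at the first stage with positive probability.
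\end{theorem}

\begin{proof}
Suppose that the other players use reversion strategies, and let $\beta$ be their random opening profile. We claim that opening with $a_i$ gives player $i$ at most $\E_i(v_i(\lambda,a_i,\beta)\mid\omega)$, where $\lambda=\lambda_i(\omega)$. After a profile other than $\tau$, his expected continuation payoff is at most $0$. After $\tau$, he receives $R_i$ until the first departure from $\tau$, at most $V_i(\lambda)$ at that stage by (O2), and at most $0$ in expectation afterwards. His continuation payoff is then at most $V_i(\lambda)$, which proves the claim. For $a_i\ne\tau_i$ the bound is attained by continuing with $\sigma_i$.

If $\lambda$ is impatient, $\tau_i$ does not maximize this bound. When $\beta=\tau_{-i}$ has probability $0$, this follows from (O3). Otherwise take $a^*\ne\tau_i$ with $u_i(a^*,\tau_{-i})=T_i$. By (O1), $u_i(\tau_i,a_{-i})\le u_i(a^*,a_{-i})$ for all $a_{-i}\ne\tau_{-i}$, while $v_i(\lambda,\tau)=R_i+\lambda T_i<T_i$.

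On $A_i(\lambda)\times A_{-i}$, the function $v_i(\lambda,\cdot)$ equals $\hat u_i$ plus a nonnegative multiple of $\mathbf{1}_{\{a=\tau\}}$, so it has increasing differences. The largest maximizer is therefore monotone in the others' openings, and $\alpha^k$ decreases. Each $\alpha_i^k$ is $\Sigma_i$-measurable, and at each state the sequence is eventually constant. By bounded convergence, $\alpha_i(\omega)$ is a maximizer against $\alpha_{-i}$. The strategies in the statement attain the corresponding bounds, so they form an equilibrium.

Now fix any reversion equilibrium. We show by induction that, at every state, each player $j$ almost surely opens with an action that is at most $\alpha_j^k$. This is trivial for $k=0$. Assume it for $k$, and let $a'=\alpha_i^{k+1}(\omega)$. Actions outside $A_i(\lambda)$ were excluded above. For $a\in A_i(\lambda)$ with $a>a'$, increasing differences give
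\[
\E_i\big(v_i(\lambda,a,\beta)-v_i(\lambda,a',\beta)\mid\omega\big)\le\E_i\big(v_i(\lambda,a,\alpha_{-i}^k)-v_i(\lambda,a',\alpha_{-i}^k)\mid\omega\big)<0.
\]
Since $a'\ne\tau_i$, its bound is attainable, so $a$ is not played. Thus all openings are at most $\alpha$.
\end{proof}

\subsection{Many-Player Prisoner's Dilemmas}

Call the game an \emph{$n$-player Prisoner's Dilemma} if, for every $i$, $A_i=\{\sigma_i,\tau_i\}$, the action $\sigma_i$ is strictly dominant, and $T_i$ is player $i$'s highest payoff. In these games the dichotomy does not depend on the restriction to conditional grim trigger strategies.

\begin{theorem}
\label{th pd}
In an $n$-player Prisoner's Dilemma, let $E^*$ be the set of states at which some reversion equilibrium plays $\tau$ forever with positive probability.
\begin{enumerate}
\item If (R2) holds, then $E^*=\bigcap_iK_i^\infty$ in every belief space.
\item If (R2) fails and the payoffs are rational, it is NP-hard to decide whether a given state of a finite belief space lies in $E^*$.
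\end{enumerate}
\end{theorem}

\begin{proof}
Conditions (R1), (O2), and (O3) hold by definition. The difference in (O1) equals $-\kappa_i(S)<0$ at a proper coalition $S$, and $0$ at $N_i$. Under (R2) the game is therefore ordered. By (\ref{eq F}) and induction, $\{\alpha_i^k=\tau_i\}=K_i^k$, and part 1 follows from Theorem \ref{th ordered}. Part 2 is proved in Appendix \ref{app pd}.
\end{proof}

In particular, in the two-player Prisoner's Dilemma no reversion equilibrium yields cooperation outside the common $f$-belief event of Maor and Solan.

\appendix

\section{Appendix: Proof of Theorem \ref{th char}}
\label{app char}

Fix $i$ and $\omega$, and write $\lambda=\lambda_i(\omega)$ and $q=q_i(K\mid\omega)$. After a profile other than $\tau$, all the other players play $\sigma$ forever. Player $i$'s best continuation payoff is then $0$, and $\sigma_i$ attains it.

If the first profile is $\tau$, all the others are following the grim trigger, because $\sigma_j(\tau_j)=0$. If player $i$ plays $\tau_i$ for exactly $k\in\{0,1,\dots,\infty\}$ further stages, his best continuation payoff is
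\[
(1-\lambda^k)\frac{R_i}{1-\lambda}+\lambda^kT_i.
\]
The maximum over $k$ is $V_i(\lambda)$, and randomizing cannot improve on it. Hence his highest payoff in the repeated game is $\max\{w_i(\lambda,q),b_i(q)\}$.

The course of action $\sigma_i^*$ yields $u_i(\sigma_i,q)$, so it is optimal if and only if $q\in G_i(\lambda)$. The course of action $GT_i^*$ yields
\[
u_i(\tau_i,q)+\lambda\frac{R_i}{1-\lambda}\,q(N_i)\le w_i(\lambda,q),
\]
with equality if and only if $\lambda$ is patient or $q(N_i)=0$. It is therefore optimal if and only if $w_i(\lambda,q)\ge b_i(q)$ and one of these two alternatives holds. By (A2), the inequality $w_i(\lambda,q)\ge b_i(q)$ rules out $q(N_i)=0$. So $GT_i^*$ is optimal if and only if $q\in F_i(\lambda)$.

\section{Appendix: Proof of Theorem \ref{th finite}, Parts 2 and 3}
\label{app hard}

We first reduce every failure of semiregularity to one kind of obstruction. We then use that obstruction to make two free sites mutually exclusive.

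\subsection{Conflicts}

A \emph{conflict} for a set $H\subseteq\Delta_i$ is a pair $(X,Y)$ of jointly distributed random coalitions such that the laws of $X$ and $Y$ lie in $H$, but the law of $X\cup Y$ does not. If $X_1,\dots,X_r$ have laws in $H$ and their union does not, then $H$ has a conflict: consider the first partial union whose law is outside $H$.

\begin{lemma}
\label{lem conflict}
If the game is not semiregular, there are a player $i$, a rational $\lambda$, and a conflict for a set $H$ of one of the following forms:
\begin{enumerate}
\item[(I)] $H=F_i(\lambda)$;
\item[(II)] $H=F_i(\lambda)\cup G_i(\lambda)$;
\item[(III)] $H=G_i(\lambda)$, where $\{i\}\notin Z_k$ for some $k\ne i$.
\end{enumerate}
If (S4) fails, form (I) can be chosen. If the game is rational, the joint law of the conflict can be chosen rational.
\end{lemma}

\begin{proof}
Suppose that (S4) fails, so that some $q'\notin F_i(\lambda)$ dominates some $q\in F_i(\lambda)$. By Lemma \ref{lem basic}(5), after raising $\lambda$ slightly we may assume that $\lambda$ is rational and that $q$ is interior to $F_i(\lambda)$. Take $X\subseteq X'$ with laws $q$ and $q'$, and an independent index $L$ that is uniform on $\{1,\dots,r\}$. Let $X_l=X'$ if $L=l$, and $X_l=X$ otherwise. The law of $X_l$ is $(1-\frac1r)q+\frac1rq'$, which lies in $F_i(\lambda)$ for large $r$. The union of the $X_l$ is $X'$, so there is a conflict of form (I).

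For the other conditions, note that the conjectures to which $\sigma_i$ is a best reply form a convex set. One of them, say $q^0$, therefore has support exactly $Z_i$. For any given $\lambda$, the conjecture $q^\ep=(1-\ep)\delta_\emptyset+\ep q^0$ lies in $G_i(\lambda)$ when $\ep>0$ is small. We claim:
\begin{quote}
$(*)$ Every $q'$ with support exactly $Z_i$ is the law of a finite union of random coalitions whose laws lie in $G_i(\lambda)$.
\end{quote}
Indeed, take $\ep$ so small that, in addition, $\rho(S)=q^\ep(S)/q'(S)$ is at most $1$ for every nonempty $S\in Z_i$. Let $X$ have law $q'$, and let $U$ be independent of $X$ and uniform on $\mathbb{R}/\mathbb{Z}$. For $l=1,\dots,r$, set $X_l=X$ if $X\ne\emptyset$ and $U$ lies in the arc $[\frac lr,\frac lr+\rho(X))$, and $X_l=\emptyset$ otherwise. Each $X_l$ has law $q^\ep$. Once $\frac1r\le\rho(S)$ for all nonempty $S\in Z_i$, the arcs cover the circle and $\bigcup_lX_l=X$. This proves $(*)$.

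Suppose that (S1) fails. The conjectures to which neither $\sigma_i$ nor $\tau_i$ is a best reply form an open set, so one of them has support exactly $Z_i$. For small rational $\lambda$ it lies outside $F_i(\lambda)\cup G_i(\lambda)$, by Lemma \ref{lem basic}(4). Now $(*)$ gives a conflict of form (II).

Suppose that (S2) fails, say $S,S'\in Z_i$ and $S\cup S'\notin Z_i$. Take $\lambda=\bar\lambda$, and let $X$ and $Y$ be independent with law $q^\ep$. The law of $X\cup Y$ gives positive probability to $S\cup S'$, so it is not in $G_i(\lambda)$. For small $\ep$ it is close to $\delta_\emptyset$, so it is not in the closed set $F_i(\lambda)$. This is a conflict of form (II).

Suppose that (S3) fails, say $N_i\in Z_i$ and $\{i\}\notin Z_k$. By Lemma \ref{lem basic}(3), a conjecture with support $Z_i$ that is close enough to $\delta_{N_i}$ lies outside $G_i(\bar\lambda)$. Now $(*)$ gives a conflict of form (III).

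Finally, in a rational game $F_i(\lambda)$ and $G_i(\lambda)$ are rational polytopes. The joint laws whose two marginals lie in prescribed ones of these sets also form a rational polytope, in which rational points are dense. The requirement that the law of $X\cup Y$ lie outside $H$ is open, so it is met at a rational point.
\end{proof}

\subsection{A Space with No Largest Cooperation Profile}
\label{app gadget}

Fix $i$, $\lambda$, $H$, and $(X,Y)$ as in Lemma \ref{lem conflict}. Given three free sites $z,x,y$, we attach to them a \emph{conflict site} $c$. Its observer is player $i$, with discount factor $\lambda$. He believes that $(X,Y)$ is drawn, and that the members of $X\cap Y$ are at $z$, those of $X\setminus Y$ at $x$, those of $Y\setminus X$ at $y$, and the rest at $o$. Suppose that $z$ is on. His conjecture is then the law of $X$ if $x$ is on and $y$ is off, the law of $Y$ in the opposite case, and the law of $X\cup Y$ if both are on.

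In case (III) we also add a \emph{blocking site}, whose observer is player $k$, with discount factor $\bar\lambda$. With probability $\eta>0$ he believes that player $i$ is at $c$ and the rest are at $o$; otherwise he believes that all the others are at $o$. If the observer of $c$ cooperates, the blocking observer's conjecture is $(1-\eta)\delta_\emptyset+\eta\delta_{\{i\}}$. This is not in $G_k(\bar\lambda)$, because $\{i\}\notin Z_k$. We choose a rational $\eta$ so small that it is not in $F_k(\bar\lambda)$ either. Thus in case (III) the observer of $c$ cooperates in no cooperation profile.

The construction has two properties.
\begin{enumerate}
\item[(P1)] If $z$ and exactly one of $x,y$ are on, the added sites can be turned on or off so that their types satisfy Theorem \ref{th char}, with $c$ on in case (I).
\item[(P2)] There is no cooperation profile in which $z,x,y$ are all on and, in case (I), $c$ is on as well.
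\end{enumerate}
For (P1), note that the conjecture of the observer of $c$ lies in $H$. In cases (I) and (II), turn $c$ on if this conjecture is in $F_i(\lambda)$, and off otherwise. In case (III), turn both added sites off. For (P2), in each of the three cases Theorem \ref{th char} would require the law of $X\cup Y$ to lie in $H$.

Consider the space that consists of $o,z,x,y$ and the added sites. By (P1), the states $\hat z,\hat x,\hat y$ are cooperation states, and so is $\hat c$ in case (I). By (P2), no cooperation profile yields cooperation at all of them.

\subsection{The Reduction}
\label{app red}

Assume that the game is rational. By Theorem \ref{th char}, {\sc Cooperation} is in NP. We reduce 3-SAT to it.

Write $q_p=(1-p)\delta_\emptyset+p\delta_{N_i}$. Choose a rational $\mu\in[\bar\lambda,1)$ so large that the function
\[
\phi(p)=w_i(\mu,q_p)-b_i(q_p)
\]
is positive at $p=\frac13$. This function is concave and piecewise linear, with $\phi(0)<0<\phi(1)$. So there is a rational $p^*\in(0,\frac13)$ such that $\phi$ is negative on $[0,p^*)$, zero at $p^*$, and positive on $(p^*,1]$. In particular, $q_p\in F_i(\mu)$ if and only if $p\ge p^*$.

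Given a formula with three literals in each clause, take the following sites.
\begin{itemize}
\item The null site, a free site $z$, and a free site for each of the two literals of each variable.
\item For each variable, a conflict site attached to $z$ and to the two literal sites, together with its blocking site in case (III).
\item For each clause, a site whose observer is player $i$, with discount factor $\mu$. For each literal of the clause, he assigns probability $\frac13$ to all the others being at the site of that literal.
\item A final site $e$. Its \emph{inputs} are $z$, the clause sites, and in case (I) also the conflict sites. Let $h\ge2$ be the number of inputs, and let $p=p^*(1+\frac1h)$. The observer of $e$ is player $i$, with discount factor $\mu$. For each input he assigns probability $p/h$ to all the others being there. He assigns probability $1-p$ to all of them being at $o$.
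\end{itemize}
Since $n$ is fixed, the space has polynomial size. We claim that $\hat e$ is a cooperation state if and only if the formula is satisfiable.

Given a satisfying assignment, turn on $z$, the true literals, the clause sites, and $e$. Set the conflict and blocking sites as in (P1), and turn off the rest. Each clause observer has a conjecture $q_{p'}$ with $p'\ge\frac13$, and the observer of $e$ has the conjecture $q_p$. So this is a cooperation profile.

Conversely, suppose that $e$ is on in some cooperation profile. At each input the types of the players other than $i$ are settled. Hence they all cooperate if the input is on, and none of them cooperates otherwise. If $h'$ inputs are on, the observer of $e$ thus has the conjecture $q_{ph'/h}$. For $h'<h$ we have
\[
ph'/h\le p^*(1-h^{-2})<p^*,
\]
so all the inputs are on. Since $\delta_\emptyset\notin F_i(\mu)$, each clause has a literal whose site is on. By (P2), the two literal sites of a variable are never both on. Any assignment that makes the literals that are on true therefore satisfies the formula. This proves part 2.

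\subsection{Common Priors}

Let $\sigma$ be strict. Then (S2) and (S3) hold, so we may take a conflict of form (I) or (II). There are no blocking sites, and every observer is a type of player $i$. Moreover, $\delta_\emptyset$ is interior to every set $G_j(\lambda')$.

We first arrange that the laws of $X$ and $Y$ are interior to $F_i(\lambda)$ in case (I), and that each is interior to $F_i(\lambda)$ or to $G_i(\lambda)$ in case (II). If the law of $X$ is not in $F_i(\lambda)$, replace $X$ by $\emptyset$ on an independent event of small rational probability. At the new law, $u_i(\sigma_i,\cdot)$ strictly exceeds $w_i(\lambda,\cdot)$ and $u_i(a,\cdot)$ for all $a\ne\sigma_i$. Treat $Y$ in the same way. The law of $X\cup Y$ moves only slightly, so it stays outside the closed set $H$. Now raise $\lambda$ by a small rational amount. The strict inequalities persist, and by Lemma \ref{lem basic}(5) the laws in $F_i(\lambda)$ become interior while the law of $X\cup Y$ stays outside $H$.

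In either of the spaces constructed above, give level $0$ to the null and free sites, level $1$ to the conflict and clause sites, and level $2$ to $e$. Every observer believes that the other players are at sites of lower level than his own. Let $M$ be the number of sites. For $\ep\in(0,1)$, define a measure on $\Omega$ as the sum of the following terms:
\begin{itemize}
\item for each site of level $\ell$, mass $\ep^{2\ell}$ at its home state;
\item for each site of level $\ell\ge1$, the belief of its observer multiplied by $\ep^{2\ell-1}$.
\end{itemize}
Normalize this measure, delete the states of measure zero, and use it as a common prior.

An observer of level $\ell$ receives mass $\ep^{2\ell-1}$ from his own belief, mass $\ep^{2\ell}$ from his home state, and nothing else. A settled type of level $\ell$ receives mass $\ep^{2\ell}$ from its home state, and at most $M\ep^{2\ell+1}$ from observers of higher level. So the posterior of each type is within $M\ep$ of its original belief in total variation. The same is true of its conjecture, under any $K$.

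The arguments of Sections \ref{app gadget} and \ref{app red}, including the two facts on sites from Section \ref{sec sites}, use only two kinds of statements about the original conjectures. Some conjectures belong to a set $F_j(\lambda')$ or $G_j(\lambda')$, and all of these are now interior points. Others lie outside such a set, which is closed. Except for the observer of $e$, these statements come from a finite list that does not depend on the formula. For that observer, $|\phi|$ at each relevant conjecture is at least a positive constant times $h^{-2}$.

Hence there is a rational $\theta\in(0,1)$, independent of the formula, such that all these statements survive perturbations of size $\theta/h^2$. With $\ep=\theta/(Mh^2)$ both arguments apply to the new beliefs; for the space of Section \ref{app gadget} take $h=1$. The prior in the reduction has polynomial bit length. This proves part 3.

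\section{Appendix: Proof of Theorem \ref{th pd}, Part 2}
\label{app pd}

By Lemma \ref{lem incr}, (S4) fails, so there is a rational conflict of form (I). We make two changes in the space of Section \ref{app red}. First, the final site uses $p=p^*$. Second, each literal gets a \emph{filter site}, whose only input is the site of that literal, and the clause observers look at the filters instead of the literal sites. The observer of a filter is player $i$, with discount factor $\mu$. He believes that all the others are at the input with probability $p^*$, and at $o$ otherwise.

A satisfying assignment gives a cooperation profile with $e$ on, as before, if we turn on the filters of the true literals only. Then $\hat e\in E^*$.

Conversely, fix a reversion equilibrium in which $\tau$ is played forever with positive probability at $\hat e$. Call a type of player $j$ \emph{active} if it opens with $\tau_j$ with positive probability. Its conjecture is now the law of the set of other players who open according to $\tau$. By the first two paragraphs of the proof of Theorem \ref{th ordered}, an active type is patient and its conjecture lies in its set $F_j$. (Those paragraphs use (O1) only to compare $\tau_j$ with $a^*=\sigma_j$, and here that comparison follows from dominance.) In particular, if a settled type is active, then all the types at its site are active. So no type at $o$ is active.

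Call a site \emph{sure} if the types of all players other than $i$ at that site open according to $\tau$ with probability $1$. Suppose that the observer of $e$, or of a filter, is active. His conjecture $q$ satisfies $q(\emptyset)\ge1-p^*$. By (\ref{eq F}) and $\phi(p^*)=0$,
\[
q(N_i)\,d_i(\mu)\ge(1-p^*)\kappa_i(\emptyset)=p^*d_i(\mu).
\]
Thus $q(N_i)\ge p^*$, which is possible only if all his inputs are sure.

The observer of $e$ is active, so $z$, the clause sites, and the conflict sites are sure. The observers of the clause and conflict sites are therefore active. A clause observer has $q(N_i)>0$, so the settled types at one of his three filters are active, and hence so is the observer of that filter. The corresponding literal site is then sure.

If both literal sites of some variable were sure, the active observer of its conflict site would have the law of $X\cup Y$ as his conjecture, and this law is not in $F_i(\lambda)$. So the sure literals are consistent and meet every clause, and the formula is satisfiable.

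\end{document}
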